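\documentclass[11pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{definition}{Definition}[section]
\newcommand{\T}{\mathrm{T}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{\LARGE A Short Convergence Analysis for the Multiagent Coordination Optimization Algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this report, the convergence theorem of Hui and Zhang for the Multiagent Coordination Optimization (MCO) algorithm is proved in three short steps, with no eigenvalue computation and no outside convergence theorem. We then show that the hypotheses of that theorem can never be met, so that as stated it is also vacuously true. Our proof does not use this defect, and its convergence step is valid in every norm. Finally, under explicit conditions on the coefficients and the graphs, we construct a norm in which that step does apply. This gives exponential convergence under arbitrary switching of the best agent and of the update mode.
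\end{abstract}

\section{Introduction}

Particle Swarm Optimization (PSO), due to Kennedy and Eberhart \cite{KE}, looks for a minimum of a function by moving a population of points whose velocities are steered toward the best positions seen so far. Its convergence has been examined through linear recursions \cite{Trelea} and, more recently, through stochastic and mean-field models \cite{HQR,BHK}. Multiagent Coordination Optimization (MCO) \cite{ZH} is a variant in which every agent is also pulled toward the positions and velocities of its neighbors in a graph.

Hui and Zhang \cite[Theorem 4.1]{HZ} model MCO as a switched linear system and prove, under four hypotheses H1--H4, that all agents come to rest at a common point. Their proof goes through ten lemmas, which deal with the ranks, spectra and eigenspaces of the system matrices and with the relation between semistability and paracontraction. It ends by invoking the theorems on infinite matrix products of Elsner, Koltracht and Neumann \cite{EKN} and of Bru, Elsner and Neumann \cite{BEN}. The sequel \cite{HZ2} treats a modified algorithm by the same route. We know of no shorter treatment.

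In this report, we first prove the theorem directly. The fixed points are found by looking at the agent farthest from the best known position. Hypotheses H3 and H4 give paracontraction by one expansion of a square. A limit point of the trajectory is then shown to be its limit. This last argument is the classical one behind \cite{EKN,BEN}, and we give it in full. The saving comes from the fact that the spectral and semistability analysis is not needed at all.

Then we examine the hypotheses. It turns out that H1 and H3 are each impossible, which does not seem to have been noticed. This alone proves the theorem in two lines, but such a proof says nothing about the algorithm. We therefore keep the direct proof independent of it, and we add a nonempty class of coefficients and graphs for which the same convergence argument works.

The remaining sections are arranged in the following way. Section \ref{mp} fixes the notation, and Section \ref{alg} recalls the model and its hypotheses. Section \ref{ca} contains the complete proof of the theorem. Section \ref{ev}, on which that proof does not depend, evaluates and repairs the hypotheses. Section \ref{co} closes the report.

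\section{Mathematical Preliminaries}\label{mp}

All graphs are unweighted digraphs without loops on the vertex set $\{1,\ldots,q\}$, $q\geq2$, so there are finitely many of them. The set of neighbors of $i$ is $\mathcal{N}^{i}$, and the Laplacian $L$ is given by $(Lx)_i=\sum_{l\in\mathcal{N}^{i}}(x_i-x_l)$. Thus $L\one=0$, where $\one$ is the all-ones vector. As in \cite{HZ}, $\|\cdot\|$ is the Euclidean norm or the matrix norm that it induces. The following notion goes back to \cite{NN}.

\begin{definition}
Let $\nu$ be a norm. A square matrix $W$ is \textit{$\nu$-nonexpansive} if $\nu(Wz)\leq\nu(z)$ for all $z$. It is \textit{$\nu$-paracontracting} if, in addition, equality holds only when $Wz=z$.
\end{definition}

\section{Multiagent Coordination Optimization Algorithm}\label{alg}

\subsection{The Switched Linear Model}

The state $z=(x,v,p)\in\mathbb{R}^{2nq+n}$ consists of positions $x_i\in\mathbb{R}^n$ and velocities $v_i\in\mathbb{R}^n$, $i=1,\ldots,q$, and the best known position $p\in\mathbb{R}^n$. Given coefficients $h,\eta,\mu,\kappa\geq0$, a graph, an index $j$ (the \textit{leader}), and $\theta\in\{h\kappa,1\}$ (the \textit{mode}), a \textit{step} is the linear map $z\mapsto z^{+}$ defined by
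\begin{align}
v_i^{+}&=v_i+h\eta\sum_{l\in\mathcal{N}^i}(v_l-v_i)+h\mu\sum_{l\in\mathcal{N}^i}(x_l-x_i)+h\kappa(p-x_i),\label{v}\\
x_i^{+}&=x_i+hv_i^{+},\label{x}\\
p^{+}&=p+\theta(x_j-p).\label{p}
\end{align}
At time $k$, the graph has Laplacian $L_k$, and the coefficients $h_k,\eta_k,\mu_k,\kappa_k$ are drawn from a set $\Omega\subseteq[0,\infty)$. Let $P_k^{[j]}$ and $Q_k^{[j]}$ be the corresponding steps with leader $j$ and with $\theta=h_k\kappa_k$ and $\theta=1$, respectively. In the notation of \cite{HZ},
\[
P_k^{[j]}=I+h_kA_k^{[j]}+h_k^2A_{\mathrm{c}k},\qquad Q_k^{[j]}=I+B_k^{[j]}+h_k^2A_{\mathrm{c}k}.
\]
To minimize $f$, the algorithm takes a leader $j$ with the smallest value of $f(x_j)$. It applies $W_k=Q_k^{[j]}$ if $f(x_j)<f(p)$, and $W_k=P_k^{[j]}$ otherwise. The trajectory is $Z[k+1]=W_kZ[k]$. Our arguments hold for every realization of the coefficients and never use the rule for choosing the leader and the mode.

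\subsection{The Hypotheses}

The following conditions are imposed in \cite{HZ} for all $k$ and $j$. We drop the subscript $k$ in the first two.
\begin{itemize}
\item[H1)] $0<h<-2\,\mathrm{Re}\,\lambda/|\lambda|^2$ whenever $\lambda=-\kappa$, or $\lambda^2+\kappa(1+h)\lambda+\kappa=0$, or $\lambda^2+\kappa h\lambda+\kappa=0$, or $\frac{\lambda^2+\kappa h\lambda+\kappa}{\eta\lambda+\mu h\lambda+\mu}$ is a nonzero eigenvalue of $-L$.
\item[H2)] The same inequalities hold whenever $\lambda=-1$, or $\lambda^2+h^2\kappa\lambda+h^2\kappa=0$, or $\lambda^3+(1+h^2\kappa)\lambda^2+(2h^2\kappa-h\kappa)\lambda+h^2\kappa=0$, or $\frac{\lambda^2+\kappa h^2\lambda+\kappa h^2}{\eta h\lambda+\mu h^2\lambda+\mu h^2}$ is a nonzero eigenvalue of $-L$.
\item[H3)] $\|W\|\leq1$ for $W=P_k^{[j]}$ and for $W=Q_k^{[j]}$.
\item[H4)] For the same matrices $W$, with $N=W-I$, one has $\ker(W^{\T}W-I)=\ker(N^{\T}N+N^2)$.
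\end{itemize}
For $\lambda=-\kappa_k$, H1 reads $0<h_k<2/\kappa_k$, and it requires $h_k\kappa_k>0$.

\section{Convergence Analysis}\label{ca}

We begin with the fixed points. Let
\[
\mathcal{E}=\{(x,v,p):\ x_1=\cdots=x_q=p,\ v=0\}.
\]

\begin{lemma}\label{fix}
Every step fixes $\mathcal{E}$ pointwise. A step with $h\kappa>0$ has no other fixed point.
\end{lemma}

\begin{IEEEproof}
The first claim is immediate from (\ref{v})--(\ref{p}). At a fixed point, (\ref{x}) gives $v=0$. With $d_i=x_i-p$, (\ref{v}) then becomes $\kappa d_i=\mu\sum_{l\in\mathcal{N}^i}(d_l-d_i)$. Choose $i$ with $\|d_i\|$ largest, and take the inner product with $d_i$. Each term on the right is nonpositive, so $\kappa\|d_i\|^2\leq0$. Hence every $d_l$ is zero.
\end{IEEEproof}

Next, we extract what is needed from H3 and H4.

\begin{lemma}\label{para}
Let $W$ be a real square matrix and $N=W-I$. If $\|W\|\leq1$ and $\ker(W^{\T}W-I)\subseteq\ker(N^{\T}N+N^2)$, then $W$ is paracontracting for the Euclidean norm.
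\end{lemma}

\begin{IEEEproof}
Suppose $\|Wz\|=\|z\|$, and put $y=Nz$. Since $I-W^{\T}W$ is positive semidefinite, $z$ lies in its kernel. The inclusion gives $(N^{\T}+N)y=0$, and so
\[
\|y\|^2\geq\|Wy\|^2=\|y\|^2+y^{\T}(N^{\T}+N)y+\|Ny\|^2=\|y\|^2+\|Ny\|^2 .
\]
Thus $Ny=0$, and therefore $N^{\T}y=0$. Now $\|y\|^2=y^{\T}Nz=0$, that is, $Wz=z$.
\end{IEEEproof}

The third lemma holds in any norm.

\begin{lemma}\label{conv}
Suppose that every $W_k$ is $\nu$-nonexpansive, and that some $\nu$-paracontracting step $W$ with $h\kappa>0$ equals $W_k$ for infinitely many $k$. Then $Z[k]$ converges to a point of $\mathcal{E}$.
\end{lemma}

\begin{IEEEproof}
The numbers $\nu(Z[k])$ are nonincreasing, with limit $r$, say. In particular, the trajectory is bounded, so along a subsequence of the times with $W_k=W$ we have $Z[k]\to z$ and $Z[k+1]\to Wz$. Then $\nu(Wz)=r=\nu(z)$, so $Wz=z$. By Lemma \ref{fix}, $z\in\mathcal{E}$ and every $W_k$ fixes $z$. Hence $\nu(Z[k]-z)$ is nonincreasing. It tends to zero along a subsequence, and so it tends to zero.
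\end{IEEEproof}

We can now prove the theorem of Hui and Zhang.

\begin{theorem}[{\cite[Theorem 4.1]{HZ}}]\label{main}
Assume H1--H4 and one of the following:
\begin{itemize}
\item[C1)] $\Omega$ is finite.
\item[C2)] For some $T$ and infinitely many $s$, we have $P_s^{[j_s]}=Q_s^{[j_s]}=P_T^{[j_T]}=Q_T^{[j_T]}$, where $j_s,j_T\in\{1,\ldots,q\}$.
\end{itemize}
Then, for every initial state, there is $p^{\dag}\in\mathbb{R}^n$ such that $x_i[k]\to p^{\dag}$, $v_i[k]\to0$ and $p[k]\to p^{\dag}$ for all $i$.
\end{theorem}

\begin{IEEEproof}
By H1, $h_k\kappa_k>0$. By H3, H4 and Lemma \ref{para}, every $W_k$ is paracontracting for the Euclidean norm. Under C1 there are only finitely many steps. Under C2, at the times $s$ the maps (\ref{v}) and (\ref{x}) are those of time $T$, and both modes have $\theta=1$, so $W_s$ is one of $q$ matrices. In either case some step occurs infinitely often, and Lemma \ref{conv} applies.
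\end{IEEEproof}

\begin{remark}
The proof does not use H2, and from H1 it uses only $h_k\kappa_k>0$. The fixed space in Lemma \ref{fix} was found by a longer computation in \cite[Lemmas 4.2 and 4.3]{HZ}. Lemma \ref{para} is one direction of \cite[Corollary 4.1]{HZ} with the semistability assumption removed, and the idea of testing the contraction inequality on $Nz$ is taken from the proof of \cite[Lemma 4.8]{HZ}. Lemma \ref{conv} is a special case of the results of \cite{BEN}. \hfill$\blacklozenge$
\end{remark}

\section{Evaluation of the Hypotheses}\label{ev}

\subsection{Inconsistency of the Original Hypotheses}

\begin{proposition}\label{empty}
Let $h>0$.
\begin{itemize}
\item[$i$)] Every step $W$ has $\|W\|>1$. Thus H3 fails.
\item[$ii$)] H1 fails.
\item[$iii$)] If $\kappa>0$, two steps that differ only in their leader cannot both be nonexpansive for a norm given by an inner product.
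\end{itemize}
\end{proposition}

\begin{IEEEproof}
Fix a nonzero $c\in\mathbb{R}^n$, and let $\mathbf{c}=(c,\ldots,c)\in\mathbb{R}^{nq}$.

$i$) Every step sends $(\mathbf{c},\mathbf{c},c)$ to the longer vector $((1+h)\mathbf{c},\mathbf{c},c)$.

$ii$) The inequality in H1 implies $|1+h\lambda|<1$. But the two roots of $\lambda^2+\kappa h\lambda+\kappa$ satisfy $(1+h\lambda_1)(1+h\lambda_2)=1-\kappa h^2+\kappa h^2=1$.

$iii$) Suppose that both steps $W,W'$ are nonexpansive for such a norm $\nu$, and let $\zeta=(\mathbf{c},0,c)\in\mathcal{E}$. Then $\nu(\zeta+tWz)^2\leq\nu(\zeta+tz)^2$ for all real $t$. Comparing the terms linear in $t$ gives $\langle\zeta,Wz\rangle=\langle\zeta,z\rangle$, and likewise for $W'$. So $\zeta$ is orthogonal to the ranges of $W-I$ and $W-W'$. The first range contains $(\mathbf{c},0,0)=(W-I)(0,\mathbf{c}/h,0)$. The second contains $(0,0,c)$, by (\ref{p}). Hence $\langle\zeta,\zeta\rangle=0$, a contradiction.
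\end{IEEEproof}

Since H1 includes $h_k>0$, either $i$) or $ii$) is by itself a complete, though vacuous, proof of Theorem \ref{main}. Part $iii$) shows that H3 cannot be rescued by a linear change of coordinates; a related obstruction for consensus algorithms appears in \cite{OT}. Lemmas \ref{fix} and \ref{conv} are unaffected, and it remains to find a norm to which they apply.

\subsection{A Norm Adapted to the Algorithm}

Let $\Pi=I_q-\one\one^{\T}/q$. Fix $h,\kappa>0$ with $h(1+\kappa)<2$, a number $b\in(0,1)$, and a nonempty compact set $\mathcal{K}$ of triples $(\eta,\mu,L)$, each of which satisfies
\begin{equation}\label{cond}
\frac{\|S\|^2}{1-b}+\frac{\|R\|^2}{b^2}<1,\qquad S=\Pi(I-h\eta L),\quad R=\Pi\big((h^2\kappa-b)I+h^2\mu L\big).
\end{equation}
A step is \textit{$\varepsilon$-admissible} if, for some $(\eta,\mu,L)\in\mathcal{K}$, its Laplacian is $L$ and its four coefficients are within $\varepsilon$ of $h,\eta,\mu,\kappa$. Its leader and mode are unrestricted.

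\begin{theorem}\label{repair}
There are $\varepsilon>0$ and a norm $\nu$ such that all $\varepsilon$-admissible steps are $\nu$-paracontracting. If every $W_k$ is $\varepsilon$-admissible, then $Z[k]$ converges exponentially to a point of $\mathcal{E}$.
\end{theorem}

\begin{IEEEproof}
A step acts in the same way on each of the $n$ coordinates, so it suffices to treat $n=1$ and add the resulting norms. First let $W$ be $0$-admissible. With $w=hv$ and $a=h^2\kappa$,
\begin{equation}\label{w}
w^{+}=(I-h\eta L)w-(aI+h^2\mu L)x+ap\one,\qquad x^{+}=x+w^{+}.
\end{equation}
The condition $h(1+\kappa)<2$ is equivalent to $(1-h\kappa)^2<1-a$. Hence $0<a<1$, and $(1-\theta)^2<1-a$ in both modes. We use twice the identity
\begin{equation}\label{id}
t\|\alpha+\beta\|^2+(1-t)\|\beta\|^2=t(1-t)\|\alpha\|^2+\|\beta+t\alpha\|^2 .
\end{equation}

\textit{Step 1: Disagreement.} Define the seminorm $D$ by $D(z)^2=b\|\Pi x\|^2+(1-b)\|\Pi w\|^2$. Since $L\Pi=L$, (\ref{w}) gives $\Pi w^{+}+b\Pi x=S\Pi w-R\Pi x$. Let $\gamma<1$ be the maximum over $\mathcal{K}$ of the left side of the inequality in (\ref{cond}). By (\ref{id}) and the Cauchy--Schwarz inequality,
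\begin{align*}
D(Wz)^2&=b(1-b)\|\Pi x\|^2+\|S\Pi w-R\Pi x\|^2\\
&\leq b(1-b)\|\Pi x\|^2+\gamma\big((1-b)\|\Pi w\|^2+b^2\|\Pi x\|^2\big)\leq(1-b+\gamma b)D(z)^2 .
\end{align*}

\textit{Step 2: Mean motion.} Let $e=\one^{\T}x/q-p$ and $u=\one^{\T}w/q$. Define the seminorm $M$ by
\[
M(z)^2=a(e-u)^2+(1-a)u^2=a(1-a)e^2+(u-ae)^2,
\]
where the second equality is (\ref{id}). If $D(z)=0$, then (\ref{p}) and (\ref{w}) give $u^{+}=u-ae$ and $e^{+}-u^{+}=(1-\theta)e$. In that case
\[
M(Wz)^2=a(1-\theta)^2e^2+(1-a)(u-ae)^2\leq\max\Big\{\frac{(1-\theta)^2}{1-a},\,1-a\Big\}M(z)^2 .
\]

\textit{Step 3: Combination.} Choose $r<1$ such that $r^2$ bounds the factors in Steps 1 and 2. Write an arbitrary $z$ as $z'+z''$ with $z''=(\Pi x,\Pi v,0)$. Then $D(z')=0$, $M(z')=M(z)$, and $\|z''\|$ is at most a constant times $D(z)$. The $0$-admissible steps form a bounded set, so there is $C>0$ with $M(Wz)\leq rM(z)+CD(z)$. Consequently,
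\[
\sigma=M+\frac{2C}{1-r}D\qquad\text{satisfies}\qquad\sigma(Wz)\leq\frac{1+r}{2}\,\sigma(z).
\]
The seminorm $\sigma$ vanishes exactly on $\mathcal{E}$, so it is equivalent to the distance from $\mathcal{E}$. An $\varepsilon$-admissible step differs from a $0$-admissible one by a matrix of norm $O(\varepsilon)$ that vanishes on $\mathcal{E}$. Hence, for small $\varepsilon$, there are $\rho<1$ and $C'>0$ such that every $\varepsilon$-admissible step $W$ satisfies
\begin{equation}\label{rate}
\sigma(Wz)\leq\rho\,\sigma(z),\qquad|p^{+}-p|=\theta|x_j-p|\leq C'\sigma(z).
\end{equation}
The norm $\nu(z)=|p|+(C'+1)\sigma(z)/(1-\rho)$ therefore satisfies $\nu(Wz)\leq\nu(z)-\sigma(z)$. Since $W$ fixes $\mathcal{E}$ pointwise, it is $\nu$-paracontracting. Finally, by (\ref{rate}), both $\sigma(Z[k])$ and the increments of $p[k]$ decay geometrically, which proves the last claim.
\end{IEEEproof}

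\begin{remark}
Making a family of matrices paracontracting by a change of norm is a known idea; see \cite{BE} for a general existence theorem. What Theorem \ref{repair} adds is the explicit criterion (\ref{cond}) for MCO. Its convergence claim needs neither C1 nor C2. \hfill$\blacklozenge$
\end{remark}

\subsection{Examples}

Consider first the complete graph, $L=q\Pi$, which is the one used in the experiments of \cite{HZ}. Take $h=\eta=\mu=\kappa=\omega$ with $\omega=q^{-1/2}$, and $b=\frac23(\omega+\omega^3)<1$. Then $h(1+\kappa)<2$, $S=0$ and $R=\frac{b}{2}\Pi$, so the left side of (\ref{cond}) is $1/4$. Thus the conclusion of Theorem \ref{main} holds whenever the four coefficients are drawn, in any manner, from a sufficiently short interval $\Omega$ around $q^{-1/2}$.

Next, take $h=1$, $\eta=1/q$ and $\mu=0$, and let $L$ range over the Laplacians of all connected undirected graphs. On $\one^{\perp}$ their eigenvalues lie in $(0,q]$, so $\|S\|\leq s$ for a common $s<1$. For $b=\kappa\in(0,1-s^2)$ we have $R=0$, and (\ref{cond}) holds. Thus, for all coefficients near these values, including small positive $\mu$, MCO converges under arbitrary switching among connected undirected graphs.

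\section{Conclusion}\label{co}

The convergence theorem for MCO follows from a maximum principle, one matrix inequality and a limit point argument. Its original hypotheses are inconsistent, but the argument survives in a suitable non-Euclidean norm under the condition (\ref{cond}). As in \cite{HZ}, the limit $p^{\dag}$ is not claimed to minimize $f$. The case of coefficients drawn uniformly from all of $[0,1]$, as in Algorithm 1 of \cite{HZ}, is not covered by these results.

\end{document}
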